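# How Much Outcome-Model Error Can Overlap Correct? Minimax Causal Estimation from Text

Claude

*Autonomous unpublished manuscript*

## Abstract

When the treatment is an attribute of a document, the document determines the treatment and overlap fails. Gui and Veitch (2023) assume overlap only for the pair of conditional outcomes η, and adjust for a learned version of it. Their assumption has a second use. It ties the counterfactual predictions for treated texts to the outcomes seen on control texts, so it can expose errors in the learned model. We ask how much error it can remove. For every law μ of η and root mean square model error ε ≥ n^{-1/2}, we show that the local minimax error for the causal effect has order n^{-1/2} + ω_μ(ε). Here ω_μ is the largest shift in mean produced by a smooth reweighting that is also a small transport. This modulus has order ε² exactly when η takes finitely many values. Its worst case is min{ε, (Kε²)^{2/3}} over K latent classes and ε^{4a/(3a+1)} over Zipf-distributed classes with exponent a. It has order ε when η has a density bounded below on a disc. Given enough unlabeled text, a single quadratic program attains all these rates without knowing μ or ε.

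## 1 Introduction

Suppose we want the effect of a review's sentiment on sales. Product type confounds this effect, and we see product type only through the text. A language model predicts sales under each sentiment, with error ε. Averaging the predicted differences gives an estimate whose bias can be as large as ε. When can we do better?

The usual remedy weights residuals by a propensity score. This needs control texts that resemble treated texts in every respect that affects the model's errors. No such texts need exist, because sentiment is itself one of those respects.

There is another source of information. Gui and Veitch (2023) assume that the probability of treatment given the two conditional outcomes η is Lipschitz and bounded away from 0 and 1. Suppose expected sales for control texts are always 0.2 or 0.7, and the model predicts 0.23 for the counterfactual of a treated text. Overlap says that this prediction is wrong. Rounding it to 0.2 fails only if the model made a large error, which has probability O(ε²). So overlap can act as an error-correcting code. If η instead fills a continuum, there is nothing to round to.

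This paper determines how much correction is possible for every law of η. The contributions are:

1. We characterize the local minimax error by a transport modulus, with constants that do not depend on the law of η.
2. We give a weighting estimator that adapts to this law. If η has finite support, it yields valid Wald intervals when ε = o(n^{-1/4}), even if the learned representation reveals the treatment perfectly.
3. We evaluate the modulus. The familiar n^{-1/4} accuracy suffices for root-n estimation if and only if the support is finite. Uniformly over binary confounders, the requirement is n^{-3/8}.

**Related work.** The closest work is Gui and Veitch (2023), whose estimand and main assumptions we use. Adjustment for outcome predictions goes back to prognostic scores (Hansen, 2008). It is developed by Benkeser, Cai and van der Laan (2020), Christgau and Hansen (2024) and Clivio et al. (2026). Neubrander, Tierney and Volfovsky (2026) prevent text representations from encoding the treatment by assuming that a masking transformation is available. We allow such encoding.

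Treating the learned model as a black box with a known error follows Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). In that framework, Bonvini et al. (2024) obtain the rate ε² under conditions that include smoothness of the regression of the inverse propensity on the true and learned outcome models. These treatment-effect results need overlap for the full covariate. Wu et al. (2026) give upper bounds for regression on an estimated, continuously distributed covariate. An exponent 4/3 appears there too, from a bandwidth trade-off.

Several of our tools have precedents. Transport weights for exactly observed covariates are studied by Kallus (2020) and Dunipace (2021), and our estimator adds a new penalty to such weights. Chao and Dobriban (2023) study minimax estimation under Wasserstein contamination. That well-separated latent types can be classified at negligible cost is familiar from panel data (Bonhomme and Manresa, 2015). Describing risk by a modulus follows Donoho and Liu (1991). To our knowledge, the modulus below, its optimality and its evaluation are new.

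## 2 Notation and Problem Setup

A unit has a text $X$, a binary treatment $A$ and an outcome $Y$. Texts lie in an uncountable standard Borel space, and their law may be discrete. Write
$$S=(S_0,S_1)=\eta(X),\qquad T=(T_0,T_1)=\hat\eta(X)$$
for the true and learned conditional outcomes under the two treatments. We call $S$ the score. The map $\hat\eta$ is trained separately and treated as fixed. The estimand is the controlled direct effect
$$\tau=\mathbb E[S_1-S_0\mid A=1].$$

Let $\Omega=[0,1]^2$, let $\|\cdot\|$ be the $L^2$ norm, and let $W_2$ be the quadratic Wasserstein distance. Fix known constants $0<\kappa\le1/3$ and $L\ge1$. Let $\mathcal G$ be the set of $L$-Lipschitz maps $\Omega\to[\kappa,1-\kappa]$. An *instance* is a law of the data, together with maps $\eta$ and $\hat\eta$, that satisfies the following.

1. **(Structure)** $A$ is a function of $X$, and $S,T\in\Omega$. Also $\mathbb E[Y\mid X]=S_A$ and $\mathbb E[(Y-S_A)^4\mid X]\le3$.
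2. **(Overlap)** $\Pr(A=1\mid S)=g(S)$ for some $g\in\mathcal G$.
3. **(Accuracy)** $\|T-S\|\le\varepsilon$.

The law of the data does not determine $S_{1-A}$. So the third condition is in part an assumption about how well the model extrapolates.

We observe $(X_i,A_i)$ for $N$ independent units. We observe $Y_i$ on an independent, uniformly random subset $I$ of size $n$. The usual setting is $N=n$.

Fix $\alpha\in(0,1/4]$, and write $\mathcal L(S)$ for the law of $S$. For a law $\mu$ on $\Omega$, the *local minimax error* $R_{n,N}(\mu,\varepsilon)$ is the infimum of those $r$ for which some estimator satisfies
$$\Pr(|\hat\tau-\tau|>r)\le\alpha\quad\text{in every instance with }W_2(\mathcal L(S),\mu)\le\varepsilon.$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(\kappa,L,\alpha)$, and $n$ exceeds such a constant.

## 3 What Overlap Identifies

A difference between the treated and control laws of $T$ has two possible explanations. Confounding *reweights* the law of the score by a smooth function. Model error *transports* it a short distance. The effect is ambiguous to the extent that both explanations fit.

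Call a pair $(\nu,h)$ *admissible at radius $\varepsilon$* if $\nu$ is a law on $\Omega$, the function $h:\Omega\to[-\frac12,\frac12]$ is 1-Lipschitz with $\int h\,d\nu=0$, and
$$W_2(\nu,\mu)\le\varepsilon,\qquad W_2((1+h)\nu,\mu)\le\varepsilon .$$
Define
$$\omega_\mu(\varepsilon)=\sup_{(\nu,h)\text{ admissible}}\Big|\int s_0\,h(s)\,\nu(ds)\Big|.$$

**Theorem 1.** *For every law $\mu$ on $\Omega$, every $N\ge n$ and every $\varepsilon\in[n^{-1/2},1]$,*
$$R_{n,N}(\mu,\varepsilon)\asymp n^{-1/2}+\omega_\mu(\varepsilon).$$

The proof is in Appendix B.

The lower bound turns the two explanations into two instances with identical observed laws. The difficulty in the upper bound is that a smooth function of $S$ is only approximately a smooth function of $T$. Appendix A shows that an approximately Lipschitz reweighting becomes exactly Lipschitz after pooling nearby points, at a second-order cost. It also shows that replacing $\mu$ by a law within distance $O(\varepsilon)$ changes the modulus only by a constant factor. So the difficulty of the problem can be read from the observable law of $T$.

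## 4 Method

The estimator in the proof of Theorem 1 uses $\mu$ and $\varepsilon$, and runs exponentially many tests. We now look for a practical one.

### 4.1 The outcome-only and TI estimators

Suppose $S_0\le1-\varepsilon$ and take $T=(S_0+\varepsilon A,S_1)$. The outcome-only estimator, which averages $T_1-T_0$ over the treated, has bias $-\varepsilon$. The treatment-ignorant (TI) estimator of Gui and Veitch adds weighted residuals $Y-T_A$. Here these are centered given the texts. So it has the same bias, whichever propensity model is fitted to $(T,A)$.

This happens even when $S$ is constant. Their Theorem 2 therefore needs a further hypothesis: its proof treats $\Pr(A=1\mid T)$ as $g(T)$, and $T$ as a function of $S$. It also shows that we cannot average the counterfactual predictions at face value.

### 4.2 Transport weighting

We use $T$ only to measure distances between texts. For weights $V\in\mathbb R_+^N$ with mean one, let $\hat\nu_V=N^{-1}\sum_iV_i\delta_{T_i}$. Write $\mathbf 1$ for the unit weights.

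**Weights.** Using only the texts, choose $(\hat V,\hat f)$ to minimize
$$W_2^2(\hat\nu_{\mathbf 1},\hat\nu_V)+\frac1N\sum_{i:A_i=0}\big(V_i-f(T_i)\big)^2. \tag{1}$$
The weights have mean one, lie in $[0,2/\kappa]$, and vanish on treated units. The function $f:\Omega\to[0,2/\kappa]$ is $2L/\kappa^2$-Lipschitz. This is a convex quadratic program in the transport plan, the weights and the values $f(T_i)$.

**Effect estimation.** With $\hat p=N^{-1}\sum_iA_i$, set
$$\hat\tau=\frac1{n\hat p}\sum_{i\in I}(1-\hat V_i)Y_i .$$
If the program is infeasible or $\hat p=0$, set $\hat\tau=0$.

**Validity.** The estimator uses neither $\mu$ nor $\varepsilon$.

**Theorem 2.** *In every instance with $W_2(\mathcal L(S),\mu)\le\varepsilon\le1$, with probability at least $1-\alpha$,*
$$|\hat\tau-\tau|\lesssim n^{-1/2}+\omega_\mu\big(\max\{\varepsilon,N^{-1/4}\}\big).$$

So $\hat\tau$ attains the rate in Theorem 1 for all $\mu$ at once when $N\ge\varepsilon^{-4}$. No unlabeled text is needed if $\varepsilon\ge n^{-1/4}$, and $N=n^2$ always suffices. For finite support we get more.

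**Theorem 3.** *Fix the law of the data and the map $\eta$. Assume that $S$ has finite support, $N=n$, and $\varepsilon=\varepsilon_n=o(n^{-1/4})$. Then $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,\mathbb E\varphi^2)$ in distribution, where $p=\Pr(A=1)$ and*
$$\varphi=\frac1p\Big\{\Big(A-\frac{(1-A)g(S)}{1-g(S)}\Big)(Y-S_0)-A\tau\Big\}.$$
*The mean square of $\hat\varphi_i=\{(1-\hat V_i)(Y_i-T_{i,0})-A_i\hat\tau\}/\hat p$ is consistent for the variance.*

Both proofs are in Appendix C.

This is the limit law that Gui and Veitch state for the TI estimator. It holds here without knowledge of the support or its size, and without any overlap for $T$.

## 5 Rates for Particular Score Laws

Let $m_K(\mu)$ be the mass that remains after removing the $K$ heaviest atoms of $\mu$. Class frequencies that decay like $k^{-a}$ give $m_K$ of order $K^{1-a}$.

**Theorem 4.** *Let $0<\varepsilon\le1$. For every $\mu$ and $K\ge1$,*
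$$\frac{\varepsilon^2}{144}\le\omega_\mu(\varepsilon)\le\min\Big\{2\varepsilon,\ 8(K\varepsilon^2)^{2/3}+4\varepsilon\sqrt{m_K(\mu)}\Big\}. \tag{2}$$
*Moreover:*

*(a) $\omega_\mu(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$ if and only if $\mu$ has finite support.*

*(b) For $K\ge2$, the supremum of $\omega_\mu(\varepsilon)$ over laws on at most $K$ points has order $\min\{\varepsilon,(K\varepsilon^2)^{2/3}\}$.*

*(c) For $a>1$, the supremum over laws with $m_K\le K^{1-a}$ for all $K$ has order $\varepsilon^{4a/(3a+1)}$.*

*(d) Suppose $\mu\ge c\,\mathcal L(Z+\xi v)$, where $c>0$, $\xi$ is uniform on $[0,1]$ and independent of $Z$, and $v=(v_0,v_1)$ has $v_0\ne0$. Then $\omega_\mu(\varepsilon)\gtrsim c|v_0|\varepsilon$.*

The proof is in Appendix D. Part (d) covers a density bounded below on a disc. It also covers a constant treatment effect when $S_0$ has a density bounded below on an interval. With Theorem 1, we get the following.

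| Law of the score | Unavoidable bias | Order of the largest $\varepsilon$ allowing root-$n$ error |
|---|---|---|
| Fixed, finite support | $\varepsilon^2$ | $n^{-1/4}$ |
| $K$ points, worst case | $\min\{\varepsilon,(K\varepsilon^2)^{2/3}\}$ | $\max\{n^{-1/2},K^{-1/2}n^{-3/8}\}$ |
| Zipf exponent $a$, worst case | $\varepsilon^{4a/(3a+1)}$ | $n^{-3/8-1/(8a)}$ |
| As in (d) | $\varepsilon$ | $n^{-1/2}$ |

The exponent $4/3$ has a simple source. Take two classes whose scores are $\ell$ apart. Their propensities can differ by order $\ell$, which causes confounding of order $\ell^2$. The model can imitate this by moving mass $\ell$ a distance $\ell$, at squared cost $\ell^3$. Setting $\ell^3=\varepsilon^2$ gives bias $\varepsilon^{4/3}$.

## 6 Discussion

Overlap for the outcome score can reduce bias even though the text determines the treatment. The size of the reduction depends on how the score is distributed. By (2), every purely atomic law has $\omega_\mu(\varepsilon)=o(\varepsilon)$, so some gain is always available for discrete text. The full gain, from $\varepsilon$ to $\varepsilon^2$, requires finite support. Simulations with one strong binary confounder therefore test the most favorable case.

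There are limitations. The accuracy assumption cannot be verified from the data, and we take $\kappa$ and $L$ as known. When $\varepsilon<N^{-1/4}$, the optimal rate is attained for general $\mu$ only by the non-adaptive estimator of Theorem 1. We do not know whether adaptation is always possible in that range. We have not evaluated the estimator empirically.

## Appendix A: Properties of the Modulus

We repeatedly use two standard facts. The map $W_2^2$ is convex under mixtures. A Lipschitz function on a subset of $\Omega$ extends to $\Omega$ with the same constant and bounds.

**Lemma 5.** *For $0<\varepsilon\le1$, we have $\varepsilon^2/144\le\omega_\mu(\varepsilon)\le2\varepsilon$.*

*Proof.* The upper bound holds because $W_2(\nu,(1+h)\nu)\le2\varepsilon$.

For the lower bound, cut $\Omega$ into squares of side $b=1/\lceil2/\varepsilon\rceil\in[\varepsilon/3,\varepsilon/2]$. Let $\nu$ split the $\mu$-mass of each square equally between its center $\pm(b/4,0)$. Put $h=\pm b/4$ at these points. Then $h$ is 1-Lipschitz. Both $\nu$ and $(1+h)\nu$ preserve the mass of each square, so both are within $\sqrt2b\le\varepsilon$ of $\mu$. Finally, $\int s_0h\,d\nu=b^2/16$. ∎

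If $H\ge-1$ has mean zero, write $\mathcal L_H(S)$ for the law of $S$ under $(1+H)\,d\Pr$. In the next lemma, $S$ is any random point of $\Omega$.

**Lemma 6 (Pooling).** *Let $M\ge1$ and $0<\delta\le1$. Let $H\in[-1,M]$ have mean zero, and let $f$ be $M$-Lipschitz. Suppose that*
$$W_2(\mathcal L(S),\mu),\qquad W_2(\mathcal L_H(S),\mu),\qquad\|H-f(S)\| \tag{3}$$
*are all at most $M\delta$. Then, for a constant $C_M$ depending only on $M$,*
$$|\mathbb E[HS_0]|+\delta\|H\|\le C_M\,\omega_\mu(\delta).$$

*Proof. Step 1: a special case.* Suppose $|H|\le\frac12$, $f$ is $\frac12$-Lipschitz, and the quantities in (3) are at most $\gamma=\delta/6$. We pool violators, in the spirit of Ayer et al. (1955).

For a finite partition of the probability space, let $\bar S$ and $\bar H$ denote the cell means. Start from a partition with $\|S-\bar S\|\le\gamma$. Among its coarsenings, choose one that minimizes
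$$J=\|S-\bar S\|^2-\|H-\bar H\|^2 .$$
Merging two cells of probabilities $q,q'>0$ and means $(s,y),(s',y')$ changes $J$ by
$$\frac{qq'}{q+q'}\big(|s-s'|^2-|y-y'|^2\big).$$
This is nonnegative at the minimizer. Hence $\bar H=h(\bar S)$ for a 1-Lipschitz $h$ with $|h|\le\frac12$.

Since $J\le\gamma^2$, we have $\|S-\bar S\|\le\gamma+\|H-\bar H\|$. Since $\bar H$ is a projection,
$$\|H-\bar H\|\le\|H-f(\bar S)\|\le\gamma+\tfrac12\|S-\bar S\|.$$
Together these give $\|S-\bar S\|\le4\gamma$ and $\|H-\bar H\|\le3\gamma$.

Let $\nu=\mathcal L(\bar S)$, so that $(1+h)\nu=\mathcal L_H(\bar S)$. Both laws are within $\gamma+4\gamma\sqrt{3/2}\le\delta$ of $\mu$, so $(\nu,h)$ is admissible. By orthogonality and Lemma 5,
$$|\mathbb E[HS_0]|\le|\mathbb E[\bar H\bar S_0]|+\|H-\bar H\|\,\|S-\bar S\|\le\omega_\mu(\delta)+\delta^2/3\le49\,\omega_\mu(\delta).$$

*Step 2: general $M$.* Enlarge the space to carry $U\sim\mu$ with $\|S-U\|\le M\delta$. For $t\in(0,1)$, let $S'$ be either $U$ or $U+t(S-U)$. Then
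$$W_2(\mathcal L(S'),\mu)\le tM\delta,\qquad W_2(\mathcal L_H(S'),\mu)\le(1+\sqrt{1+M})M\delta,$$
and $\|H-f(S')\|\le(M+M^2)\delta$.

Now $\mathcal L_{t^2H}=(1-t^2)\mathcal L+t^2\mathcal L_H$. By convexity, all three quantities in (3) for $(S',t^2H,t^2f)$ are at most $t\delta$ times a constant depending on $M$. So Step 1 applies to both choices of $S'$ for a small $t=t(M)$. Since
$$S=t^{-1}\{U+t(S-U)\}-(t^{-1}-1)U,$$
we get $|\mathbb E[HS_0]|\le98t^{-3}\omega_\mu(\delta)$.

*Step 3: the norm of $H$.* If $\|H\|\le\delta$, use Lemma 5. Otherwise let $b=\delta|H|/(M\|H\|)\in[0,1]$, and set
$$S^\pm=\big((1-b)S_0+b\,1\{\pm H>0\},\ S_1\big).$$
Then $\|S^\pm-S\|\le\delta/M$, so both $(S^\pm,H)$ satisfy the hypotheses with $3M$ in place of $M$. Also $\mathbb E[H(S_0^+-S_0^-)]=\delta\|H\|/M$. Apply Step 2 to each. ∎

Applying the lemma to admissible pairs shows that $\omega_\mu(2\delta)\lesssim\omega_\mu(\delta)$. It also shows that $\omega_{\mu'}(\delta)\asymp\omega_\mu(\delta)$ whenever $W_2(\mu,\mu')\lesssim\delta$.

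## Appendix B: Proof of the Minimax Rate

Write $\omega=\omega_\mu(\varepsilon)$.

### B.1 Lower bound

Let $(\nu,h)$ be admissible at radius $\varepsilon/2$. Couple $U\sim\nu$, $U'\sim(1+h)\nu$ and $Z\sim\mu$ so that $\|U-Z\|$ and $\|U'-Z\|$ are at most $\varepsilon/2$. Let $A$ be an independent fair coin, and let the text encode $(A,U,U')$. Set $T=U$ if $A=1$ and $T=U'$ if $A=0$. Let $Y$ be $T_A$ plus independent standard normal noise.

Consider two scores.

- **$S=T$.** The propensity is $1/(2+h)$, which lies in $\mathcal G$. The law of $S$ is $(1+h/2)\nu$, within $\varepsilon/2$ of $\mu$. The effect is $\mathbb E[U_1-U_0]$.
- **$S=(U_0',U_1)$.** Again $S_A=T_A$. The propensity is $1/2$. We have $\|S-T\|\le\|U-U'\|\le\varepsilon$ and $\|S-Z\|\le\varepsilon/\sqrt2$. The effect is $\mathbb E[U_1-U_0']$.

These instances have the same observed law and the same $\hat\eta$. Their effects differ by $\int s_0h\,d\nu$. Hence $R_{n,N}\ge\omega_\mu(\varepsilon/2)/2\gtrsim\omega$.

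For the other term, let $T\sim\mu$ be independent of a fair coin $A$, and let the text encode $(A,T)$. With $b=n^{-1/2}/2\le\varepsilon$, take $S=(T_0,(1-b)T_1+bj)$ for $j=0,1$, and standard normal noise. The two effects differ by $b$. The Kullback–Leibler divergence between the samples is $nb^2/4=1/16$, so their total variation distance is below $1/2$. As $\alpha\le1/4$, we get $R_{n,N}\ge b/2$.

### B.2 Upper bound

We use only the $n$ labeled units. For laws on a finite set, let $d^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$. We need two classical results.

- If two compact convex sets of laws are at $d$-distance at least $d_0$, some test on $m$ independent observations has both worst-case errors at most $e^{-md_0^2/2}$ (Birgé, 1983; Le Cam, 1986, Chapter 16).
- For $r\le1$, the class $\mathcal G$ has a sup-norm $r$-net of size at most $e^{C/r^2}$ (Kolmogorov and Tikhomirov, 1959).

**A convex model.** Round $T$ and $\mu$ to a finite $\varepsilon$-net of $\Omega$. Keep the name $T$, so now $\|T-S\|\le2\varepsilon$, and call the rounded law $\mu'$. Adjoin $U\sim\mu'$, conditionally independent of $(X,Y)$ given $S$, with $\|U-S\|\le2\varepsilon$.

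For a law $\pi$ of $(U,T,A)$ on this finite set, let $g_\pi(u)=\pi(A=1\mid U=u)$. Let $\Pi$ consist of the laws with
$$U\sim\mu',\qquad\|U-T\|_\pi\le4\varepsilon,\qquad\kappa\le g_\pi\le1-\kappa,\qquad\min_{g\in\mathcal G}\|g_\pi-g\|_{\mu'}\le2L\varepsilon .$$
The law of $U$ is fixed, so $g_\pi$ is linear in $\pi$, and $\Pi$ is compact and convex. It contains the true law $\pi^*$, because $g_{\pi^*}(U)=\mathbb E[g(S)\mid U]$. Define
$$V_\pi=\frac{1-A}{1-g_\pi(U)},\qquad\beta(\pi)=\mathbb E_\pi[V_\pi T_0].$$

**Claim.** *If the $(T,A)$-marginals of $\pi,\pi'\in\Pi$ are within $d$-distance $D\varepsilon$, then, with a constant that also depends on $D$,*
$$|\beta(\pi)-\beta(\pi')|+\varepsilon\|g_\pi-g_{\pi'}\|_{\mu'}\lesssim\omega. \tag{4}$$

To prove this, let $\tilde g\in\mathcal G$ be closest to $g_\pi$, and put
$$f=\frac1{1-\tilde g},\qquad q(t)=\pi(T=t,A=0),\qquad v(t)=\mathbb E_\pi[V_\pi\mid T=t,A=0].$$
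Set $v=f$ where $q=0$. Both $v$ and $f$ lie in $[1,1/\kappa]$, and Jensen's inequality gives $\sum(v-f)^2q\lesssim\varepsilon^2$. Under $V_\pi\,d\pi$, the variable $T$ has law $\sigma=vq$ and $U$ has law $\mu'$. Hence $W_2(\sigma,\mu)\lesssim\varepsilon$.

Define primed quantities from $\pi'$ in the same way, and let
$$\bar\sigma=\frac{\sigma+\sigma'}2,\qquad H=\frac{\sigma-\sigma'}{\sigma+\sigma'},\qquad F=\frac{f-f'}{f+f'}=\frac{\tilde g-\tilde g'}{2-\tilde g-\tilde g'}.$$
Then $(1+H)\bar\sigma=\sigma$, and $F$ has a bounded Lipschitz constant. On the support of $\bar\sigma$,
$$H-F=\frac{2\{(v-f)qf'-(v'-f')q'f+ff'(q-q')\}}{(\sigma+\sigma')(f+f')}.$$
Therefore
$$\|H-F\|_{\bar\sigma}^2\lesssim\sum(v-f)^2q+\sum(v'-f')^2q'+\sum\frac{(q-q')^2}{q+q'}\lesssim(1+D^2)\varepsilon^2 .$$
Lemma 6 now bounds both $|\beta(\pi)-\beta(\pi')|=2|\int t_0H\,d\bar\sigma|$ and $\varepsilon\|H\|_{\bar\sigma}$ by a multiple of $\omega$. Finally,
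$$\|g_\pi-g_{\pi'}\|_{\mu'}\lesssim\|F\|_{\mu'}+\varepsilon\lesssim\|F\|_{\bar\sigma}+\varepsilon\lesssim\|H\|_{\bar\sigma}+\varepsilon .$$
Since $\varepsilon^2\lesssim\omega$, this proves (4).

**Selection.** Let $r=1/(\varepsilon\sqrt n)\le1$. Let $\{g_j\}\subset\mathcal G$ be an $r$-net, and put $f_j=1/(1-g_j)$. For $b\in\varepsilon r\mathbb Z$, let the cell $\Pi_{j,b}$ consist of those $\pi\in\Pi$ with
$$\|g_\pi-g_j\|_{\mu'}\le r+2L\varepsilon,\qquad\big|\mathbb E_\pi[(1-A)f_j(U)(T_0-U_0)]-b\big|\le\varepsilon r .$$
The cells are compact and convex, and they cover $\Pi$. The expectation above is at most $4\varepsilon/\kappa$ in absolute value. So at most $e^{C'/r^2}=e^{C'n\varepsilon^2}$ cells are nonempty. Write $\bar u=\int u_0\,d\mu'$. Since $\mathbb E_\pi[V_\pi U_0]=\bar u$, Cauchy–Schwarz gives
$$|\beta(\pi)-\bar u-b|\lesssim\varepsilon(r+\varepsilon)\quad\text{on }\Pi_{j,b}. \tag{5}$$

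On the first half of the sample, test every pair of nonempty cells whose sets of $(T,A)$-marginals are at distance at least $D\varepsilon$. Select a cell that wins all its tests, or an arbitrary cell if there is none. Fix a cell containing $\pi^*$. As $n\varepsilon^2\ge1$, a union bound shows that it wins all its tests with probability at least $1-\alpha/2$, for a large constant $D$.

On this event, the selected cell $\Pi_{j,b}$ was not tested against the fixed cell. So the two cells contain laws to which the claim applies. Combining (4), (5) and $\varepsilon r=n^{-1/2}$ gives
$$|\bar u+b-\beta(\pi^*)|+\varepsilon\|g_j-g_{\pi^*}\|_{\mu'}\lesssim n^{-1/2}+\omega. \tag{6}$$

**Estimation.** Let $\hat\theta$ be $\bar u+b$ plus the average of $(1-A)f_j(T)(Y-T_0)$ over the second half of the sample. Put $V^*=(1-A)/(1-g(S))$. Since $\mathbb E[V^*\mid S,U]=1$ and $\mathbb E[V_{\pi^*}\mid U]=1$,
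$$\mathbb ES_0=\beta(\pi^*)+\mathbb E[V_{\pi^*}(S_0-T_0)]+\mathbb E[(V^*-V_{\pi^*})(S_0-U_0)].$$
The last term is $O(\varepsilon^2)$. The conditional mean of the second-half average differs from the middle term by at most
$$2\varepsilon\,\|(1-A)f_j(T)-V_{\pi^*}\|\lesssim\varepsilon\big(\|g_j-g_{\pi^*}\|_{\mu'}+\varepsilon\big).$$
Its conditional variance is $O(1/n)$. By (6) and Chebyshev's inequality, $|\hat\theta-\mathbb ES_0|\lesssim n^{-1/2}+\omega$ with probability at least $1-3\alpha/4$.

Finally, $\tau=(\mathbb EY-\mathbb ES_0)/p$ with $p=\Pr(A=1)\ge\kappa$. Substituting $\hat\theta$ and the sample means of $Y$ and $A$ proves the upper bound. ∎

## Appendix C: Proof of Validity

Write $\nu_V=N^{-1}\sum_iV_i\delta_{S_i}$ and $V_i^*=(1-A_i)/(1-g(S_i))$.

### C.1 Proof of Theorem 2

Let $\delta=\max\{\varepsilon,N^{-1/4}\}$. Each $O_P$ bound in this proof comes from Markov's inequality and is uniform over instances.

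The mean $\bar V$ of the $V_i^*$ is $1+O_P(N^{-1/2})$. Work on the event $\bar V\in[\frac12,2]$. Then $\tilde V=V^*/\bar V$ and $\tilde f=1/\{\bar V(1-g)\}$ are feasible in (1).

Let $\mathcal D_j$ be the partition of $\Omega$ into $4^j$ dyadic squares. For any laws $\lambda,\lambda'$ on $\Omega$ (Weed and Bach, 2019, Proposition 1),
$$W_2^2(\lambda,\lambda')\lesssim\sum_{j\ge1}4^{-j}\sum_{B\in\mathcal D_j}|\lambda(B)-\lambda'(B)| .$$
For $V\in\{\mathbf 1,V^*\}$, the variable $\nu_V(B)$ has mean $\Pr(S\in B)$ and variance at most $\Pr(S\in B)/(\kappa N)$. So the expected inner sum for $\nu_V$ and $\mathcal L(S)$ is at most $2^j/\sqrt{\kappa N}$. Normalizing $V^*$ adds at most $|\bar V-1|$ to each inner sum. Hence $\nu_{\mathbf 1}$ and $\nu_{\tilde V}$ are within $O_P(\delta)$ of $\mu$.

Moving each $S_i$ to $T_i$ shows that $W_2(\nu_V,\hat\nu_V)=O_P(\varepsilon)$, uniformly over mean-one weights bounded by $2/\kappa$. So the objective (1) is $O_P(\delta^2)$ at $(\tilde V,\tilde f)$, and therefore at $(\hat V,\hat f)$. It follows that
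$$W_2(\nu_{\hat V},\mu)=O_P(\delta),\qquad\frac1N\sum_{i:A_i=0}\big(\hat V_i-\hat f(S_i)\big)^2=O_P(\delta^2).$$

Apply Lemma 6 on the finite probability space that gives control unit $i$ probability $\tilde V_i/N$. Take $H_i=\hat V_i/\tilde V_i-1\in[-1,4/\kappa]$ and $f=\hat f/\tilde f-1$, which has a bounded Lipschitz constant. With probability at least $1-\alpha/2$, the hypotheses hold for a constant $M$. This gives
$$\Big|\frac1N\sum_i(\hat V_i-\tilde V_i)S_{i,0}\Big|\lesssim\omega_\mu(\delta). \tag{7}$$

Given the texts, $\hat p\hat\tau$ has variance $O(1/n)$ and mean
$$\frac1N\sum_i(1-V_i^*)S_{i,A_i}+\frac1N\sum_i(V_i^*-\tilde V_i)S_{i,0}+\frac1N\sum_i(\tilde V_i-\hat V_i)S_{i,0}.$$
The first term is $p\tau+O_P(N^{-1/2})$, the second is $O_P(N^{-1/2})$, and (7) bounds the third. Dividing by $\hat p=p+O_P(N^{-1/2})$ completes the proof. ∎

### C.2 Proof of Theorem 3

Let $x_k$ be the support points, with mutual distances at least $\Delta>0$. Let $n_k$ and $n_{0k}$ count the units and the controls with score $x_k$. Give those controls the weight $V_i'=n_k/n_{0k}$, and give treated units weight zero.

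With probability tending to one, $V'$ is feasible and $\nu_{V'}=\nu_{\mathbf 1}$. Also $\max_i|V_i'-V_i^*|=O_P(n^{-1/2})$. So the objective at $(V',1/(1-g))$ is $O_P(\varepsilon^2+1/n)=o_P(n^{-1/2})$. As above, optimality gives
$$W_2^2(\nu_{\hat V},\nu_{\mathbf 1})+\frac1n\sum_{i:A_i=0}\big(\hat V_i-\hat f(S_i)\big)^2=o_P(n^{-1/2}). \tag{8}$$

Between laws on $\{x_k\}$, total variation distance is at most $W_2^2/\Delta^2$. This has two consequences. First,
$$\frac1n\sum_i(1-\hat V_i)S_{i,0}=o_P(n^{-1/2}).$$
Second, summing the weights in class $k$ and using (8) gives $\hat f(x_k)n_{0k}/n=n_k/n+o_P(1)$. So $\hat f(x_k)\to1/(1-g(x_k))$ in probability, and
$$\frac1n\sum_i(\hat V_i-V_i^*)^2=o_P(1). \tag{9}$$

Given the texts, the control residuals $Y_i-S_{i,0}$ are independent and centered, with bounded variances. So (9) lets us replace $\hat V$ by $V^*$ in their weighted sum, and
$$\hat p(\hat\tau-\tau)=\frac1n\sum_i\big\{(1-V_i^*)(Y_i-S_{i,0})-A_i\tau\big\}+o_P(n^{-1/2}).$$
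The summands equal $p\varphi_i$, which proves the limit law. Finally, (9), the bounded weights, the bounded conditional moments and $\varepsilon\to0$ give $n^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=o_P(1)$. ∎

## Appendix D: Proof of the Particular Rates

For an admissible pair, let $D=\sup_F|\int Fh\,d\nu|$, the supremum being over 1-Lipschitz $F$. Taking $F=s_0$ and $F=h$ gives
$$\Big|\int s_0h\,d\nu\Big|\le D,\qquad\|h\|_\nu\le\sqrt D. \tag{10}$$
In the next two arguments, $U\sim\mu$ is coupled with $Z\sim\nu$ or $Z\sim(1+h)\nu$ so that $\|Z-U\|\le\varepsilon$.

**Inequality (2).** By Lemma 5, only the bound involving $K$ remains. Let $x_1,\dots,x_K$ be the heaviest atoms, padded with arbitrary points if needed. Fix a 1-Lipschitz $F$ and $t>0$. Put
$$E=\bigcup_k[F(x_k)-t,F(x_k)+t],\qquad\phi(s)=\int_0^{F(s)}1\{y\notin E\}\,dy .$$
Then $\phi$ is 1-Lipschitz, it is constant on each ball $B(x_k,t)$, and $|F-\phi|\le2Kt$.

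If $U$ is one of the $x_k$, then $|\phi(Z)-\phi(U)|\le|Z-U|^2/t$. Using Cauchy–Schwarz on the complementary event,
$$\mathbb E|\phi(Z)-\phi(U)|\le\varepsilon^2/t+\varepsilon\sqrt{m_K}.$$
Apply this to both laws of $Z$, and bound $\int(F-\phi)h\,d\nu$ by (10). We get
$$D\le2\varepsilon^2/t+2\varepsilon\sqrt{m_K}+2Kt\sqrt D .$$
Hence $D\le4\varepsilon^2/t+4\varepsilon\sqrt{m_K}+4K^2t^2$. Take $t=(\varepsilon/K)^{2/3}$.

**Part (a), finite support.** Let the support points have mutual distances at least $\Delta$, and let $[s]$ be one nearest to $s$. The distance $|[Z]-U|$ is at most $2|Z-U|$, and it is either zero or at least $\Delta$. So it is at most $4|Z-U|^2/\Delta$. Writing $F(s)=F([s])+\{F(s)-F([s])\}$ gives $D\le8\varepsilon^2/\Delta+\varepsilon\sqrt D$. Hence $D\le(1+16/\Delta)\varepsilon^2$.

**Part (a), infinite support.** For $x\ne y$ in $\Omega$, put $\rho=|x-y|/10$ and
$$b_k(x,y)=\min\{\mu B(x,k\rho),\mu B(y,k\rho)\},\qquad G(r)=\sup_{0<|x-y|\le r}b_1(x,y).$$
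The support has an accumulation point, so $G(r)>0$ for all $r>0$. For each $r$, pick a pair with $|x-y|\le r$ and $b_1\ge G(r)/2$. We first show that, for some constant $C_\mu$,
$$b_2\le C_\mu b_1\quad\text{along a sequence }r\to0. \tag{11}$$

*Case 1: $\liminf_{r\to0}G(2r)/G(r)<\infty$.* Cover each of $B(x,2\rho)\cap\Omega$ and $B(y,2\rho)\cap\Omega$ by boundedly many balls of radius $\rho/2$ centered in it. The centers of the heaviest ball in each cover are between $6\rho$ and $14\rho$ apart. So $b_2\lesssim G(2r)$, and (11) follows.

*Case 2: $G(2r)/G(r)\to\infty$.* Let $E=B(x,2\rho)\cap\Omega$, which has diameter at most $r/2$. For $j\ge1$, consider pairs in $E^2$ whose distance lies in $(2^{-j-1}r,2^{-j}r]$. Cut $E$ by a grid of squares of diameter $2^{-j}r/20$. If cells $C$ and $C'$ contain such a pair, then $\min\{\mu(C),\mu(C')\}\le G(2^{-j}r)$, so
$$\mu(C)\mu(C')\le G(2^{-j}r)\{\mu(C)+\mu(C')\}.$$
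Each cell has boundedly many such partners. Summing over cells and over $j$,
$$\mu B(x,\rho)\;\mu\big(E\setminus B(x,\rho)\big)\lesssim\mu(E)\sum_{j\ge1}G(2^{-j}r)=\mu(E)\,o(G(r)).$$
Since $\mu B(x,\rho)\ge G(r)/2$, we get $\mu(E)\le2\mu B(x,\rho)$ for small $r$. The same holds at $y$, which proves (11).

Now take a pair satisfying (11). Let $\zeta_x(s)=\min\{1,(2-|s-x|/\rho)_+\}$, and define $\zeta_y$ likewise. Label the pair so that $q=\int\zeta_x\,d\mu\le q'=\int\zeta_y\,d\mu$. Put
$$h=\rho\big(\zeta_x-(q/q')\zeta_y\big),\qquad\delta^2=\rho^3q .$$
The function $h$ is 2-Lipschitz and has $\mu$-mean zero. Passing from $\mu$ to $(1+h)\mu$ moves mass $\rho q$ a distance at most $14\rho$. So $W_2(\mu,(1+h)\mu)\le14\delta$. Also $q\le b_2$, so (11) gives
$$\|h\|_\mu^2\ge\rho^2\mu B(x,\rho)\ge\rho^2q/C_\mu .$$
By Lemma 6, $\omega_\mu(\delta)\gtrsim\delta\|h\|_\mu\ge\delta^2/\sqrt{C_\mu\rho}$. As $\rho\to0$, we have $\delta\to0$ and $\omega_\mu(\delta)/\delta^2\to\infty$.

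**Parts (b) and (c).** The upper bounds follow from (2). For (c), take $K=\lceil\varepsilon^{-2/(3a+1)}\rceil$.

For the lower bounds, let $1\le k\le\varepsilon^{-1/2}$ be an integer and put $\ell=(k\varepsilon^2)^{1/3}$, so that $k\ell\le1$. Place atoms at $x_j=(j\ell/k,\frac12)$ for $j=0,\dots,k$. Give each interior atom mass $\ell/4$. Split the rest equally between the endpoints, so each has mass at least $3/8$. Let $h=s_0-\ell/2$ on the atoms.

To pass from $\mu$ to $(1+h)\mu$, move the mass $\sum_{i>j}h(x_i)\mu\{x_i\}$ from $x_j$ to $x_{j+1}$, for each $j<k$. This mass lies in $[0,\ell/4]$, so it is available at $x_j$. The total squared cost is at most $k(\ell/4)(\ell/k)^2=\varepsilon^2/4$. Thus $(\mu,h)$ is admissible, and
$$\omega_\mu(\varepsilon)\ge\int(s_0-\ell/2)^2\,d\mu\ge\ell^2/8=(k\varepsilon^2)^{2/3}/8 .$$

For (b), take $k=\min\{K-1,\lfloor\varepsilon^{-1/2}\rfloor\}$. For (c), take $k=\lfloor\varepsilon^{-2/(3a+1)}\rfloor$. Then $\ell\le k^{-a}$. So $m_K\le k\ell/4\le K^{1-a}$ for $2\le K\le k$, while $m_1\le1$ and $m_K=0$ for $K>k$.

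**Part (d).** Generate $S\sim\mu$ as a mixture in which $S=Z+\xi v$ with probability $c$. Let $H=\varepsilon(2\xi-1)$ on that component and $H=0$ elsewhere. After reweighting, $\xi$ has distribution function $y\mapsto y+\varepsilon(y^2-y)$. This map transports it back to the uniform law and moves points by at most $\varepsilon/4$. So $W_2(\mathcal L_H(S),\mu)\le|v|\varepsilon/4\le\varepsilon$. Lemma 6 with $f=0$ gives
$$\omega_\mu(\varepsilon)\gtrsim|\mathbb E[HS_0]|=c|v_0|\varepsilon/6 .\qquad∎$$
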